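# Weighted Covering Graphs and the Number of Parameters in Variational Lower-bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

The tree-reweighted (TRW) lower-bound on a pairwise energy is computed by dynamic programming inside an outer search over variational parameters. Yarkony, Fowlkes and Ihler showed that a single covering tree attains this bound, and asserted that no representation has fewer parameters. We determine how many parameters are needed to match or exceed TRW when the inner problem may be *any* min-sum dynamic program of a given size. For a fixed graph with $k$ labels per node, the answer is $(\rho_t+o(1))k$ at every size from order $k^{t+1}$ up to $o(k^{t+2})$, where $\rho_t$ is a rank invariant of weighted covers of treewidth $t$. In particular, covering trees are asymptotically optimal at size $o(k^3)$ and are beaten at size $O(k^3)$ on every graph with a cycle. Among decompositions into trees they are exactly optimal. For quadratic assignment on $n$ points, $\Theta(n^3/\tau)$ parameters are necessary and sufficient at size $n^\tau$, for $5\le\tau\le n/10$.

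## 1. Introduction

Matching features between two images is commonly posed as the minimization of a pairwise energy, often under a one-to-one constraint. Since exact minimization is intractable, the quality of a matching is certified by a lower-bound. Most such bounds involve two computations. An inner dynamic program solves a relaxed problem, and an outer loop adjusts variational parameters to tighten the relaxation. We would like both the program and the parameter vector to be small.

The standard benchmark is the TRW bound [10, 7]. Yarkony et al. [12] proved that it is attained by a covering tree, which contains every edge once and duplicates nodes to break cycles. On a connected graph with $n$ nodes, $m$ edges and $k$ labels, this takes $O(mk^2)$ operations per evaluation. After irrelevant additive constants are removed, it has $(k-1)(m-n+1)$ parameters. They describe this representation as the smallest possible, but their proof establishes only the equality of the bounds.

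Other tradeoffs are available. Johnson et al. [6] replicate nodes to obtain graphs of small treewidth, including trees with duplicated leaves, and observe that larger subproblems reduce the number of multipliers. Node splitting also underlies mini-bucket bounds [3, 2]. These constructions leave open what else is possible. One could use fractional copies of edges, tie parameters together, or run a dynamic program whose structure changes with the labels and corresponds to no graph at all.

Lower-bounds for arbitrary dynamic programs go back to Jerrum and Snir [5], and Hertrich and Stargalla [4] recently treated programs with scalar multiplication. The closest result to ours is that of Komarath et al. [8]. They show that a monotone circuit which sums over all labelings of a fixed graph $G$ needs size $\Theta(k^{\mathrm{tw}(G)+1})$, where $\mathrm{tw}$ is treewidth. These results concern programs with no outer optimization. We know of no earlier lower-bound on the number of parameters that such a program needs.

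In this paper we extend the covering tree theorem to a tight tradeoff between the two resources. We introduce *weighted covering graphs* and an invariant $\rho_t(G)$, with $\rho_1(G)=m-n+1$. A cover of treewidth $t$ gives a bound at least as tight as TRW using $(k-1)\rho_t(G)$ parameters. Our main result is the converse. If any dynamic program of size $S$ with $d$ parameters gives a valid bound at least as tight as TRW, then

$$d\;\ge\;(k-q)\Big(1-\frac{2S}{q^{\,t+2}}\Big)\rho_t(G)\qquad\text{for all } t\ge1 \text{ and } 1\le q<k .$$

Section 2 reviews TRW and defines the class of bounds under study. Section 3 introduces weighted covering graphs and estimates $\rho_t$. Section 4 proves the converse, first exactly for decompositions into trees and then for arbitrary programs. Section 5 applies it to quadratic assignment.

## 2. Variational Bounds on Energy Minimization

Let $G$ be a connected simple graph with $n\ge2$ nodes and $m$ edges, and let $N(i)$ be the set of edges at node $i$. Each node takes a label in $[k]=\{1,\dots,k\}$, where $k\ge2$. We absorb each singleton term into an incident edge, so that

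$$E(x,\theta)=\sum_{ij}\theta_{ij}(x_i,x_j)=\langle\theta,\phi(x)\rangle .$$

Here $\phi(x)$ is the indicator vector of the table entries $c=(ij;a,b)$ selected by $x$. Write $E_{MAP}$ for the minimum energy. When $k\ge n$, write $E_{AMAP}$ for the minimum over one-to-one labelings.

For a vector $z$ indexed by table entries, define $M_{i,a}(z)\in\mathbb R^{N(i)}$ to have coordinate $\sum_b z_{ij;ab}$ on the edge $ij$. Let $\partial_{i,a}z$ be its class modulo the span of the all-ones vector $\mathbf 1$. The vector $\partial z$, with one *block* $\partial_{i,a}z$ for each pair $(i,a)$, measures how far the edges disagree on the node marginals. The local polytope is

$$L=\{z\ge0:\ \partial z=0,\ \text{each edge table of $z$ sums to }1\}.$$

We use the standard primal and dual forms of the TRW bound [10, 7, 11]:

$$E_{TRW}=\min_{z\in L}\langle\theta,z\rangle=\max_{\lambda}\sum_{e=ij}\min_{a,b}\big[\theta_{ij}(a,b)+\lambda_{i,a}(e)+\lambda_{j,b}(e)\big].\tag{1}$$

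The maximum is over vectors $\lambda_{i,a}\in\mathbb R^{N(i)}$ orthogonal to $\mathbf 1$.

A *scheme* of size $S$ with $d$ parameters is a sequence of $S$ gates, each of which is one of the following:

- an *input*, which is an arbitrary affine function of $\theta$ and $\lambda\in\mathbb R^d$;
- the minimum of two earlier gates;
- a sum $\alpha_1g_1+\alpha_2g_2$ of two earlier gates, with constants $\alpha_1,\alpha_2>0$.

The scheme may depend on $G$ and $k$, but not on $\theta$. Its last gate, the output, computes a function $F(\theta,\lambda)$, and its bound is $E_F=\sup_\lambda F(\theta,\lambda)$. We call the scheme *admissible* if

$$E_{TRW}\le E_F\le E_{MAP}\qquad\text{for every }\theta .$$

It is *assignment-admissible* if the same holds with $E_{AMAP}$ in place of $E_{MAP}$, which is a weaker requirement. We write $\mathcal X$ for the set of all labelings in the first case and for the set of one-to-one labelings in the second.

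Any dual decomposition whose subproblems are solved by min-sum dynamic programming is a scheme. A sign constraint $\lambda_j\ge0$ costs only $O(1)$ further gates, since it can be replaced by adding $K\min(0,\lambda_j)$ to the output for a large constant $K$.

## 3. Weighted Covering Graph Bounds

A *weighted covering graph*, or *cover*, of $G$ consists of a finite simple graph $H$ without isolated vertices, a map $h$ from its vertices to the nodes of $G$ which takes edges to edges, and positive edge weights $w_f$. We require that the weights of the edges over each edge of $G$ sum to one.

The vertices in $h^{-1}(i)$ are the *copies* of $i$. The *profile* of a copy $v$ is the vector $p_v\in\mathbb R^{N(i)}$ whose coordinate $e$ is the total weight of the edges at $v$ that lie over $e$. The profiles of the copies of $i$ sum to $\mathbf 1$. Let $R_i$ be their span and let $r_i=\dim R_i$. We define the *excess* of $H$, and its minimum at treewidth $t\ge1$, by

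$$\rho(H)=\sum_i(r_i-1),\qquad \rho_t(G)=\min\{\rho(H):\ \mathrm{tw}(H)\le t\}.$$

A cover is *plain* if each edge of $G$ has just one copy. The profiles at a node then have disjoint supports, so the excess is the number of vertices of $H$ minus $n$. A covering tree is a plain cover of excess $m-n+1$.

For a labeling $\xi$ of the vertices of $H$, put

$$\Phi(\xi;\theta,\lambda)=\sum_{f=uv}w_f\,\theta_{h(u)h(v)}(\xi_u,\xi_v)+\sum_v\langle p_v,\lambda_{h(v),\xi_v}\rangle .$$

Let $E_H=\max_\lambda\min_\xi\Phi$, where $\lambda_{i,a}\in R_i\cap\mathbf 1^\perp$ and $\lambda_{i,k}=0$. There are $(k-1)\rho(H)$ free parameters, however many copies $H$ contains. If $\mathrm{tw}(H)\le t$, variable elimination computes the inner minimum with $O(k^{t+1})$ gates per edge of $H$.

### 3.1. Comparison to TRW bounds

For plain covers the next statement is contained in [6], and for covering trees it is the theorem of [12]. We need the version with weights and tied parameters because it is the one that matches our converse.

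**Theorem 3.1** *Every cover satisfies $E_{TRW}\le E_H\le E_{MAP}$. If $H$ is a forest, then $E_H=E_{TRW}$.*

**Proof** When $\xi=x\circ h$, the second sum in $\Phi$ is $\sum_i\langle\mathbf 1,\lambda_{i,x_i}\rangle=0$ and the first is $E(x,\theta)$. Hence $E_H\le E_{MAP}$.

Next take $\lambda$ optimal in (1). Expanding the profiles gives

$$\Phi=\sum_{e=ij}\ \sum_{f=uv\text{ over }e}w_f\big[\theta_{ij}(\xi_u,\xi_v)+\lambda_{i,\xi_u}(e)+\lambda_{j,\xi_v}(e)\big]\ge E_{TRW}.$$

Projecting $\lambda_{i,a}$ orthogonally onto $R_i$ preserves its inner products with the profiles and with $\mathbf 1$. Subtracting $\lambda_{i,k}$ from every $\lambda_{i,a}$ then changes $\Phi$ by $-\langle\mathbf 1,\lambda_{i,k}\rangle=0$. The resulting parameters are feasible for $E_H$, so $E_H\ge E_{TRW}$.

If $H$ is a forest, then for each $z\in L$ there is a distribution on $\xi$ whose marginal on every edge $f$ is the table of $z$ on $h(f)$. The mean of $\Phi$ under this distribution is $\langle\theta,z\rangle$ for every feasible $\lambda$. Thus $E_H\le E_{TRW}$. ∎

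### 3.2. The minimum excess

Fix a cover $H$. For a set $A$ of edges of $G$, let $H_A$ be the graph formed by the edges over $A$. Let $r_i(A)$ be the rank of the profiles at $i$ after restriction to the coordinates in $A$. These ranks cannot increase when $A$ shrinks, and $r_i(A)\ge1$ whenever $A$ touches $i$. We also have the following rule.

$(*)$ *If $v$ is a copy of $i$ in $H_A$, then deleting from $A$ the images of all edges at $v$ lowers $r_i(A)$ by at least one.*

This holds because the further restriction sends a nonzero profile to zero.

**Lemma 3.2** *For $1\le t<n$ we have $\rho_t(G)\ge m/t-n+(t+1)/2$. In particular, $\rho_1(G)=m-n+1$.*

**Proof** Let $\mathrm{tw}(H)\le t$, and start with all edges in $A$. While $A$ is nonempty, $H_A$ has a vertex of degree at most $t$. Delete the images of its edges. Each step removes at most $t$ edges and, by $(*)$, lowers $\sum_ir_i(A)$.

Consider the last set in this process that touches at least $t+1$ nodes, and suppose it is reached after $s$ steps. Then $\sum_ir_i\ge s+t+1$. The following set touches at most $t$ nodes, so $m\le t(s+1)+\binom t2$. Eliminating $s$ gives $\sum_ir_i\ge m/t+(t+1)/2$. For $t=1$ a covering tree attains equality. ∎

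**Lemma 3.3** *If $\mathrm{tw}(H)\le t$ and $D=\{i:r_i\ge2\}$, then $\mathrm{tw}(G-D)\le t$.*

**Proof** We use a familiar lifting argument for locally surjective maps. For $i\notin D$, each profile is a positive multiple of $\mathbf 1$. Every copy of $i$ therefore has an edge over each edge at $i$, and a walk in $G-D$ lifts to $H$ from any copy of its first node.

By [9], a graph has treewidth at most $t$ exactly when $t+1$ cops can catch a visible robber in the following game. As the cops move from a set $Z$ to a set $Z'$, the robber must run along a path avoiding $Z\cap Z'$ to a vertex outside $Z'$. To play on $G-D$, lift the robber to $H$, follow a winning strategy there, and occupy $h(Z)\setminus D$ whenever that strategy occupies $Z$. Each legal move of the robber lifts to a legal move in $H$, so the robber is caught. ∎

The next lemma shows that the weights can be removed at a constant-factor cost.

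**Lemma 3.4** *$G$ has a plain cover of treewidth at most $4t+3$ and excess at most $3\rho_t(G)$.*

**Proof** Let $H$ attain $\rho=\rho_t(G)$, define $D$ as above, and put $s=t+1$. We partition the edges of $G$ into pieces, starting with all edges in $A$.

Suppose $A$ touches at least $s$ nodes of $D$. Take a nice tree decomposition of $H_A$ with bags of size at most $s$ and with empty root and leaf bags. For each bag, let $I$ be the set of vertices that occur below it but not in it. Choose a lowest bag with $|h(I)\cap D|\ge s$. This bag either joins two branches or forgets one vertex, so $|h(I)\cap D|\le2s$. Remove from $A$ the images of the edges of $H_A$ meeting $I$, and make them a piece. The piece touches $h(I)$ and at most $s$ other nodes, which are images of vertices in the bag. By $(*)$, the rank $r_i(A)$ drops for each $i\in h(I)$.

Repeat until $A$ touches fewer than $s$ nodes of $D$. Since $\sum_{i\in D}r_i\le2\rho$, there are at most $2\rho/s$ rounds. The remaining edges form a last piece, which touches at most $\sum_ir_i(A)$ nodes.

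The disjoint union of the pieces is a plain cover with at most $\sum_ir_i+2\rho=n+3\rho$ vertices. Each piece is a subgraph of $G$ containing at most $3s$ nodes of $D$. By Lemma 3.3 its treewidth is at most $t+3s$. ∎

**Lemma 3.5** *For the complete graph with $t<n$,*

$$\frac{(n-t)(n-t-1)}{2t}\le\rho_t(K_n)\le\frac{n^2}{2t}.$$

*For the square grid with $n$ nodes and $2t\le\sqrt n$, we have $n/(16t)\le\rho_t\le n/t$.*

**Proof** The lower-bound for $K_n$ is Lemma 3.2. For the upper-bound, let piece $j\ge0$ contain the edges whose smaller endpoint lies in $\{jt+1,\dots,jt+t\}$. Each piece has a vertex cover of size at most $t$, and hence treewidth at most $t$. Their disjoint union has excess at most $\sum_{j\ge1}\max(n-jt,0)\le n^2/(2t)$.

For the grid, take strips of $t$ rows and attach each edge between strips as a pendant edge. This cover has treewidth at most $t$ and excess at most $n/t$. Conversely, the grid contains at least $n/(16t^2)$ disjoint subgrids of side $2t$. Each has treewidth $2t$, so by Lemma 3.3 it contains at least $t$ nodes of $D$. Finally, $\rho(H)\ge|D|$. ∎

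## 4. Lower-bounds on the Number of Parameters

We now show that every admissible scheme contains covers whose excess is controlled by $d$. The proof has three steps. First, the disagreements that $d$ parameters can correct lie in a subspace of dimension at most $d$. Second, after the labels are restricted at random, this subspace can be split among individual node-label pairs at little cost. Third, the program must keep any other disagreement in its state, and a small program can do so for only a few nodes at a time.

A *parse tree* is obtained by starting at the output and repeatedly following both arguments of a sum and one argument of a minimum. We call its vertices *occurrences* of gates. Each parse tree computes an affine function, and $F$ is the minimum of these functions.

We may assume that the inputs are linear. Deleting their constant terms changes $F$ by a uniformly bounded amount and makes $E_F$ positively homogeneous. Replacing $\theta$ by $s\theta$ and letting $s\to\infty$ shows that admissibility of either kind is preserved. A parse tree then computes $\langle\theta,z\rangle+\langle\lambda,y\rangle$, and we call $(z,y)$ its *value*. If $P$ is the convex hull of these values, then

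$$F(\theta,\lambda)=\min_{(z,y)\in P}\ \langle\theta,z\rangle+\langle\lambda,y\rangle .$$

Let $Q=\{z:(z,0)\in P\}$, and let $P_0$ be the smallest face of $P$ containing $Q\times\{0\}$.

**Lemma 4.1** *For an admissible or assignment-admissible scheme, the following hold.*

*(a) $Q\subseteq L$, and $\phi(x)\in Q$ for every $x\in\mathcal X$.*

*(b) Without changing $S$, $d$ or $E_F$, we may assume that $z\ge0$ throughout $P$.*

*(c) There is a subspace $U$ of dimension at most $d$ such that $\partial z\in U$ for all $(z,y)\in P_0$.*

**Proof** Linear programming duality gives $E_F=\min_{z\in Q}\langle\theta,z\rangle$, and shows that the supremum over $\lambda$ is attained. Admissibility and the separation theorem then give (a).

For (b), let $\theta$ be the unit vector at an entry $c$. Since $E_F\ge0$, some $\lambda^c$ satisfies $z_c+\langle\lambda^c,y\rangle\ge0$ on $P$. Substitute $\lambda+\sum_c\theta_c\lambda^c$ for $\lambda$ in every input. This preserves the bound and replaces each $z_c$ by $z_c+\langle\lambda^c,y\rangle$.

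For (c), let $z^\circ$ be a relative interior point of $Q$. By minimality of $P_0$, the point $(z^\circ,0)$ lies in the relative interior of $P_0$. Let $W$ be the linear space parallel to $P_0$. If $(u,0)\in W$, then $z^\circ+\epsilon u\in Q\subseteq L$ for small $\epsilon$, so $\partial u=0$. The linear map $(u,y)\mapsto\partial u$ on $W$ therefore depends only on $y$, and its image $U$ has dimension at most $d$. Since $\partial z^\circ=0$, the claim follows. ∎

From now on we make the substitution in (b), and take $P$, $P_0$ and $U$ for the resulting scheme.

### 4.1. Decompositions into trees

A *forest scheme* consists of a forest $H$, an edge-preserving map $h$ to $G$, and an energy on $H$ whose singleton and pairwise tables are linear in $(\theta,\lambda)$. We require this energy to equal $E(x,\theta)$ at every labeling of the form $x\circ h$, and we let $F$ be its minimum. This class contains TRW, covering trees, and every linear way of tying their parameters. For it, the minimality asserted in [12] holds exactly.

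**Theorem 4.2** *Every admissible forest scheme has $d\ge(k-1)(m-n+1)$.*

**Proof** Each labeling $\xi$ of $H$ has a value $(z(\xi),y(\xi))$, and $P$ is the convex hull of these values. For uniform $x$, the labeling $x\circ h$ has the same vertex and edge marginals as a uniform $\xi$. Since $y(x\circ h)=0$, the average of all the values lies in $Q\times\{0\}$. Hence $P_0=P$, and $\partial z(\xi)\in U$ for every $\xi$.

Fix $c=(ij;a,b)$. The function $z_c(\xi)$ is a nonnegative pairwise energy on a forest, so dynamic programming writes it as a sum of nonnegative tables. It equals $\phi_c(x)$ at $x\circ h$. Any table entry that is not a copy of $c$ is selected by some $x\circ h$ with $\phi_c(x)=0$, and must therefore vanish. Thus

$$z_c(\xi)=\sum_{f=uv\text{ over }ij}w_{f,c}\,\mathbf 1[\xi_u=a,\ \xi_v=b],\qquad w_{f,c}\ge0,\quad\sum_fw_{f,c}=1 .$$

A labeling $x$ selects one entry $c$ on each edge of $G$. The corresponding weights define a forest cover $H_x$, once edges of weight zero and isolated vertices are discarded.

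Now fix $x$. For $a\ne x_i$, let $x[i,a]$ be $x$ with its $i$th label changed to $a$. Form $\xi$ from $x\circ h$ by giving label $a$ to a single copy $v$ of $i$. Among the blocks $(j,b)$ with $b\ne x_j$, the vector $\partial z(\xi)$ can be nonzero only at $(i,a)$. There it is the class of the profile of $v$ in $H_{x[i,a]}$. All these vectors lie in $U$, so

$$\sum_i\sum_{a\ne x_i}\big(r_i(H_{x[i,a]})-1\big)\le d .$$

Averaging over $x$ gives $(k-1)\,\mathbb E\,\rho(H_x)\le d$. Lemma 3.2 completes the proof. ∎

### 4.2. Arbitrary dynamic programs

A *$q$-box* is a product $Y=\prod_iY_i$ of label sets of size $q$. Let $U^Y$ consist of the vectors in $U$ whose blocks $(i,a)$ vanish whenever $a\notin Y_i$. Let $U^Y_{i,a}$ be the projection of $U^Y$ onto block $(i,a)$.

One parameter can act on many blocks, so the dimensions of the projections of $U$ itself may sum to far more than $d$. Passing to a box prevents this. The argument resembles the area theorem for codes on the erasure channel [1].

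**Lemma 4.3** *For $1\le q<k$, some $q$-box satisfies $\sum_i\sum_{a\in Y_i}\dim U^Y_{i,a}\le dq/(k-q)$.*

**Proof** Fix a $q$-box $Y$ and labels $b_i\in Y_i$. For $a\notin Y_i$, let $Y[i,a]$ be the box obtained by replacing $b_i$ with $a$ in $Y_i$. Choose vectors in $U^{Y[i,a]}$ whose $(i,a)$ blocks form a basis of $U^{Y[i,a]}_{i,a}$. These vectors vanish on every other block outside $Y$. The vectors chosen for all the pairs $(i,a)$ are therefore linearly independent, and

$$\sum_i\sum_{a\notin Y_i}\dim U^{Y[i,a]}_{i,a}\le d .$$

Now choose $Y$ and the $b_i$ uniformly. If $a$ is uniform outside $Y_i$, then $Y[i,a]$ is a uniform box and $a$ is uniform in its $i$th factor. Taking expectations gives

$$\frac{k-q}{q}\ \mathbb E\sum_i\sum_{a\in Y_i}\dim U^Y_{i,a}\le d. \qquad ∎$$

Fix such a box. Let $P_Y$ be the subset of $P_0$ on which $z_{ij;ab}=0$ unless $a\in Y_i$ and $b\in Y_j$. Because $z\ge0$, this is a face of $P$. Its points satisfy $\partial z\in U^Y$. Call a parse tree *good* if its value lies in $P_Y$.

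For an occurrence $\nu$, let $z_\nu$ be the $z$-part of the value of its subtree. Let $\gamma_\nu>0$ be the product of the coefficients on the path from the root to $\nu$, where a minimum has coefficient one.

**Lemma 4.4** *Let $\nu$ and $\nu'$ be occurrences of the same gate in good trees. Replacing the subtree at $\nu$ by the subtree at $\nu'$ gives a good tree, and $\partial(z_\nu-z_{\nu'})\in U^Y$.*

**Proof** Let the trees have values $p,p'$ and the subtrees have values $s,s'$. The replacement and the opposite replacement have values $p+\gamma_\nu(s'-s)$ and $p'+\gamma_{\nu'}(s-s')$, both in $P$. Their average with weights proportional to $\gamma_{\nu'}$ and $\gamma_\nu$ is a convex combination of $p$ and $p'$. It lies in the face $P_Y$, and hence so do both values. Subtracting $p$ from the first value gives the last assertion. ∎

From here on we consider only occurrences in good trees. The *type* of an occurrence is its gate together with, for a minimum, the argument chosen. There are at most $2S$ types.

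The next lemma turns parse trees into tree decompositions, an idea we take from [8]. In our setting the decomposition obtained is that of a cover of $G$.

**Lemma 4.5** *One can assign to each type a set of pairs $(i,a)$, said to be pinned by it, so that the following holds. For each $x\in\mathcal X\cap Y$ there are a cover $H_x$ and a set of types $T_x$ such that:*

*(a) every pair pinned by a type in $T_x$ has the form $(i,x_i)$;*

*(b) some type in $T_x$ pins at least $\mathrm{tw}(H_x)+1$ pairs;*

*(c) $\rho(H_x)\le\sum_i\dim U^Y_{i,x_i}$.*

**Proof** *Removing cancellations.* Inputs may have negative coefficients, so we first shift the values. For each gate $g$ other than the output, let $o_g$ be the coordinatewise minimum of $z_\nu$ over its occurrences. For the output put $o_g=0$. At an occurrence $\nu$ of $g$ define

$$u_\nu=z_\nu-o_g\ge0,\qquad \kappa_\nu=u_\nu-\sum_{\nu'\text{ child of }\nu}\alpha_{\nu'}u_{\nu'},$$

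where $\alpha_{\nu'}$ is the coefficient of the child. At an input, $\kappa_\nu$ is determined by the gate. Elsewhere the $z$ terms cancel and only the offsets remain. In both cases $\kappa_\nu$ depends only on the type of $\nu$.

We claim that $\kappa_\nu\ge0$. Fix a coordinate $c$. Using Lemma 4.4, replace the subtree at each child in turn by one that attains the minimum in coordinate $c$. The tree remains good and $\kappa_\nu$ is unchanged. The children now have $u_{\nu',c}=0$, so $\kappa_{\nu,c}$ equals the new value of $u_{\nu,c}$, which is nonnegative.

*Pinned pairs.* Say that a gate *remembers* $(i,a)$ if $\partial_{i,a}u_\nu\notin U^Y_{i,a}$ at an occurrence $\nu$ of that gate. By Lemma 4.4, the choice of occurrence does not matter. The output remembers nothing. The type of $\nu$ *pins* $(i,a)$ if its gate remembers $(i,a)$, if the gate of one of its children does, or if $M_{i,a}(\kappa_\nu)\ne0$.

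Let $x\in\mathcal X\cap Y$. The point $(\phi(x),0)$ lies in the face $P_Y$, so it is a convex combination, with positive coefficients, of values of good trees. Take the disjoint union of these trees, and multiply each $\gamma_\nu$ by the coefficient of its tree. Let $T_x$ be the set of types in this forest. Telescoping gives

$$\gamma_\nu u_\nu=\sum_{\nu'\text{ at or below }\nu}\gamma_{\nu'}\kappa_{\nu'},\qquad\sum_\nu\gamma_\nu\kappa_\nu=\phi(x).\tag{2}$$

All terms are nonnegative, so every $\kappa_\nu$ and $u_\nu$ in the forest is supported on entries selected by $x$. This proves (a).

*The cover.* For each node $i$, consider the occurrences in the forest whose types pin $(i,x_i)$. Join such an occurrence to its parent when its own gate remembers $(i,x_i)$. In that case the parent exists and also pins the pair. The resulting connected sets of occurrences are the copies of $i$.

Suppose $\kappa_\nu$ is positive at $(ij;x_i,x_j)$. Then $\nu$ belongs to one copy of $i$ and one copy of $j$. Join these copies by an edge whose weight is that coordinate of $\gamma_\nu\kappa_\nu$. Merge parallel edges by adding their weights, and discard isolated copies. By (2), the result is a cover $H_x$.

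Give each occurrence the bag of copies that contain it. Every copy occupies a subtree of the forest and every edge lies in a bag, so these bags form a tree decomposition. The size of a bag is at most the number of pairs pinned there. This proves (b).

*The profiles.* Let $v$ be a copy of $i$ with top occurrence $\nu_0$. Let $\nu_1,\dots,\nu_l$ be the children of members of $v$ that lie outside $v$. Then

$$p_v=\sum_{\nu\in v}\gamma_\nu M_{i,x_i}(\kappa_\nu)=\gamma_{\nu_0}M_{i,x_i}(u_{\nu_0})-\sum_{j=1}^l\gamma_{\nu_j}M_{i,x_i}(u_{\nu_j}).$$

None of $\nu_0,\dots,\nu_l$ was joined to a parent, so none of their gates remembers $(i,x_i)$. The class of $p_v$ modulo $\mathbf 1$ therefore lies in $U^Y_{i,x_i}$. Hence $r_i-1\le\dim U^Y_{i,x_i}$, which proves (c). ∎

**Theorem 4.6** *Let $t\ge1$ and $1\le q<k$ be integers. An admissible scheme of size $S$ with $d$ parameters satisfies*

$$d\ \ge\ (k-q)\,\frac{q'}{q}\Big(1-\frac{2S}{(q')^{t+2}}\Big)\rho_t(G)\tag{3}$$

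*with $q'=q$. If $q\ge n$, an assignment-admissible scheme satisfies (3) with $q'=q-n+1$.*

**Proof** Choose $x$ uniformly from $\mathcal X\cap Y$. Given all the other labels, $x_i$ is uniform on at least $q'$ values. By the chain rule, $x$ agrees with any $j$ prescribed distinct pairs with probability at most $(q')^{-j}$.

If $\mathrm{tw}(H_x)>t$, then by Lemma 4.5(a,b) the labeling $x$ agrees with all the pairs of a type that pins at least $t+2$ of them. A union bound over types shows that this has probability at most $2S/(q')^{t+2}$. Otherwise $\rho(H_x)\ge\rho_t(G)$. Lemma 4.5(c) and Lemma 4.3 now give

$$\Big(1-\frac{2S}{(q')^{t+2}}\Big)\rho_t(G)\le\mathbb E\,\rho(H_x)\le\frac1{q'}\sum_i\sum_{a\in Y_i}\dim U^Y_{i,a}\le\frac{dq}{q'(k-q)}. \qquad ∎$$

Together with Theorem 3.1, this determines the tradeoff.

**Theorem 4.7** *Fix $G$ and $t\ge1$. There is a constant $C$ such that, if $S\ge Ck^{t+1}$ and $S=o(k^{t+2})$ as $k\to\infty$, then the least number of parameters in an admissible scheme of size at most $S$ is*

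$$\big(\rho_t(G)+o(1)\big)\,k .$$

*The same holds for assignment-admissible schemes.*

**Proof** A cover attaining $\rho_t(G)$ does not depend on $k$. By Theorem 3.1 it gives an admissible scheme of size at most $Ck^{t+1}$ with $(k-1)\rho_t(G)$ parameters.

For the converse take $q=\lceil(Sk)^{1/(t+3)}\rceil$ in (3). Then $q\to\infty$, so $q'/q\to1$. Moreover $S/q^{t+2}\le q/k\to0$. ∎

When the graph is also allowed to grow, plain covers remain optimal up to a constant factor in the parameters and a polynomial in the size.

**Theorem 4.8** *Let $k\ge3$. If $G$ has an admissible scheme of size $S$ with $d$ parameters, then some plain cover gives an admissible scheme of size $O(m(k^2+S^8))$ with at most $12d$ parameters.*

**Proof** Put $q=\lceil k/2\rceil$, so that $q^2\ge k$ and $k-q\ge(k-1)/2$. Let $t\ge1$ be least with $q^{t+2}\ge4S$. By (3), $(k-1)\rho_t(G)\le4d$.

If $t=1$, use a covering tree. Otherwise $q^{t+1}<4S$. The cover from Lemma 3.4 then has at most $12d$ parameters, and its program has size $O(mk^{4t+4})=O(mS^8)$. ∎

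### 4.3. Discussion

The case $t=1$ of Theorem 4.7 shows how far the optimality of covering trees extends. For a fixed graph, no program of size $o(k^3)$ saves a constant fraction of their parameters. The threshold is sharp whenever $G$ has a cycle. Take a spanning tree together with one more edge, and attach all other edges as pendant edges. This cover has treewidth two and excess $m-n$, so $\rho_2(G)<\rho_1(G)$.

At the other extreme, let $d=0$ and $\mathrm{tw}(G)\ge2$. Lemma 3.3 gives $\rho_t(G)\ge1$ for $t=\mathrm{tw}(G)-1$, so (3) with $q=k-1$ yields $S\ge\frac12(k-1)^{\mathrm{tw}(G)+1}$. This is the exponent found in [8], now for every program whose output lies between $E_{TRW}$ and $E_{MAP}$.

The bound is also informative for a small number of labels. Consider a large square grid with $k\ge3$ and $(nk)^4\le S\le k^{\sqrt n/8}$. The least number of parameters is $\Theta(nk/\log_kS)$. For the upper-bound use Lemma 3.5 with $t=\lfloor\frac12\log_kS\rfloor$. For the lower-bound combine that lemma with (3), taking $q=\lceil k/2\rceil$ and $t=\lceil2\log_kS\rceil$.

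These results have limits. They concern schemes that reach the TRW bound on every instance, and do not constrain approximations to it. Subproblem solvers other than min-sum programs, such as the matching algorithm used in [13], lie outside the model. Inequality (3) is vacuous for $k=2$, although Theorem 4.2 still applies. We also do not know whether $\rho_t(G)$ is always attained by a plain cover.

## 5. Bounds on Quadratic Assignment

In the general quadratic assignment problem, $G=K_n$ and $k=n$, and the labeling must be a permutation. The covering tree has about $n^3/2$ parameters. An assignment-admissible scheme is free to exploit the one-to-one constraint, but this reduces the number of parameters it needs by at most a constant factor.

**Theorem 5.1** *Let $G=K_n$ and $k=n$, with $n$ sufficiently large, and let $\tau$ be an integer with $5\le\tau\le n/10$. The least number of parameters in an assignment-admissible scheme of size at most $n^\tau$ is $\Theta(n^3/\tau)$, with absolute implied constants.*

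**Proof** For the upper-bound use the plain cover from Lemma 3.5 with $t=\tau-4\ge\tau/5$. Its program has size $O(n^{t+3})$, which is at most $n^\tau$ for large $n$. It has at most $n^3/(2t)$ parameters.

For the lower-bound let $n_0=\lfloor n/4\rfloor$, and set $\theta$ to zero outside a clique on $n_0$ nodes. A point of the local polytope of this clique extends to $K_n$ by using product tables on the other edges. A one-to-one labeling of the clique extends to a permutation. The restricted scheme is therefore assignment-admissible for $K_{n_0}$ with $n$ labels.

Apply (3) to it with $q=2n_0$ and $t=2\tau$. Then $k-q\ge n/2$ and $q'=n_0+1\ge\max(q/2,\sqrt n)$. In particular $(q')^{t+2}\ge n^{\tau+1}\ge4S$. By Lemma 3.5,

$$d\ \ge\ \frac n8\,\rho_{2\tau}(K_{n_0})\ \ge\ \frac{n\,(n_0-2\tau)(n_0-2\tau-1)}{32\,\tau}.$$

Since $n_0-2\tau\ge n/20-1$, this is $\Omega(n^3/\tau)$. ∎

Thus a program of polynomial size can reduce the parameter count of the covering tree by any prescribed constant factor, but it always needs $\Omega(n^3)$ parameters. The covers used here remain compatible with the bottleneck assignment rounding of [12]. Indeed, the min-marginal of $\Phi$ for label $a$ at a copy of $i$ is a lower-bound on the energy of every labeling with $x_i=a$, which is all that the rounding requires.

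## 6. Conclusion

The covering tree is the first member of a sequence of representations, indexed by treewidth, which match or exceed the TRW bound. For every fixed graph, these representations use asymptotically the fewest parameters among all min-sum dynamic programs of comparable size. For arbitrary graphs with at least three labels, plain covers are within a constant factor of the fewest parameters, at a polynomial cost in size. Any substantially smaller parameterization must therefore adapt to the instance, settle for an approximation of the TRW bound, or use a different kind of inner solver.
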